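\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Pad}{P^{\mathrm{ad}}}

\begin{document}
\title{The Worst-Case Price of Robust Private Information Retrieval on Linearly Coded Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) from $n$ nodes, of which $t\ge1$ may collude and $i$ are unresponsive. The storage code is any given linear code in which every $k$ nodes recover the files, where $k\ge2$ and $n-i\ge k+t$. It may encode the files jointly. We determine the download cost on the worst such code as the number of files grows. The cost is $k(n-i)/(n-i-t)$ if the queries may depend on which nodes respond, and $(n-i)\binom{n-t-1}{k-1}/\binom{n-i-t}{k}$ if they may not. One non-adaptive scheme achieves the latter for all $i$ at once. Both lower bounds hold for nonlinear schemes. The first holds on a systematic MDS code. The second holds on a code with random keys, and also on a systematic MDS code if the scheme is linear or $i\in\{0,n-k-t\}$. In the remaining cases we prove it on an MDS code up to a factor $\exp(2/(k-1))$.
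\end{abstract}

\section{Introduction}

A PIR scheme \cite{chor} lets a user read a file from a distributed storage system (DSS) without telling the nodes which file it is. The scheme is robust if it survives unresponsive nodes. Its download per unit of retrieved data is called the communication price of privacy ($cPoP$).

Tajeddine and El Rouayheb \cite{robust} studied robust PIR on an $(n,k)$ MDS code that is handed to the designer of the scheme. Their scheme is \emph{adaptive}: a second layer of queries is chosen after seeing which nodes answered the first. With $i$ unresponsive nodes and no collusion, it has $cPoP=(n-i)/(n-i-k)$ for all $i<n-k$ simultaneously. They left open the design of non-adaptive schemes and of schemes for colluding nodes.

Their scheme uses more than the fault tolerance of the code. It needs every file to be encoded separately with the same generator matrix. This fails, for instance, when many files are packed into a volume and the volume is protected by an MDS array code. We ask what price of privacy is guaranteed by linearity and fault tolerance alone, and how much of this guarantee is due to adaptivity.

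\begin{example}\label{ex:intro}
Write a binary database as $X=(A,B)$, where each half holds many files. Four nodes store $A$, $B$, $A+B$ and $A+\Pi B$, where $\Pi$ and $\Pi+I$ are invertible matrices. This is a $(4,2)$ MDS code. The scheme of \cite{robust} does not apply, because $\bu^T\Pi B$ need not be a combination of $\bu^TA$ and $\bu^TB$.

Let the unit vectors $\mathbf e_1,\mathbf e_2,\mathbf e_3$ select three bits $x_1,x_2,x_3$ of the desired file. The user picks $\bu_{14},\bu_{24},\bu_{34}$ uniformly at random and sets
\begin{gather*}
\bu_{23}=\bu_{24}+\bu_{34}+\mathbf e_1,\qquad \bu_{13}=\bu_{14}+\bu_{34}+\mathbf e_2,\\
\bu_{12}=\bu_{14}+\bu_{24}+\mathbf e_3 .
\end{gather*}
The vector $\bu_{jh}$ goes to nodes $j$ and $h$, so each node sees three independent uniform vectors. Since any two nodes determine $X$ linearly, nodes $j$ and $h$ can locally compute bits $s_{jh}$ and $s_{hj}$ with $s_{jh}+s_{hj}=\bu_{jh}^TX$.

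Each node now has three bits, and it returns two bits that determine their pairwise sums. From any three nodes the user learns the sum of $\bu_{jh}^TX$ around their triangle. The four triangles give $x_1$, $x_2$, $x_3$ and $x_1+x_2+x_3$. Hence $8$ downloaded bits yield $3$ bits of the file, and if one node is silent, $6$ bits yield one.

We will see that the prices $8/3$ and $6$ are asymptotically optimal among non-adaptive schemes on the worst $(4,2)$ MDS code. Adaptivity lowers the second price to $3$.
\end{example}

\noindent{\em Related work:}
The capacity of PIR is known for separately MDS-coded files without collusion \cite{banawan}, and for replicated files with colluding and unresponsive nodes \cite{sunjafar}. Staircase-PIR \cite{staircase} is non-adaptive and asymptotically optimal for every number of unresponsive nodes on replicated data. For coded data with collusion, the schemes in \cite{fghk,byz,zhutang,sunzhang} rely on Reed--Solomon-type storage. Among them, Zhu and Tang \cite{zhutang} handle an unknown number of unresponsive nodes. Sun and Zhang \cite{sunzhang} find the capacity of linear, full support-rank schemes in a range of parameters.

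For files encoded separately with an arbitrary MDS code and no failures, \cite{tge} achieves $cPoP=k+t/\lfloor (n-t)/k\rfloor$. In the same storage model, Zhang and Ge \cite{zhangge} tolerate a known number $i$ of failures provided that $\binom{n-i}{k}+\binom{n-t}{k}>\binom nk$. Joint encoding of the files has been studied as a way to \emph{lower} the download by designing the code \cite{suntian,xu}. To our knowledge, the cost on an arbitrary given joint code has not been determined before.

\noindent{\em Contributions:}
We construct a non-adaptive scheme for colluding nodes that works on every linear DSS and tolerates any number $i\le n-k-t$ of unresponsive nodes. We also give an adaptive version. For $k\ge2$ and many files, we prove that both are optimal on the worst linear DSS, even among nonlinear schemes with a small error probability. Giving up adaptivity therefore multiplies the worst-case price by exactly
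\[
\binom{n-t-1}{k-1}\Big/\binom{n-i-t-1}{k-1}.
\]

A systematic MDS code already forces these prices, with one exception. For nonlinear non-adaptive schemes and $0<i<n-k-t$, our exact bound uses storage with random keys, and our bound for MDS codes is smaller by a factor $\exp(2/(k-1))$. In particular, without failures the worst-case asymptotic PIR capacity of linear MDS codes is exactly $(n-t)/(kn)$. This is below $1/k$ however much redundancy the code has. For zero-error linear schemes of fixed length over a large enough field, the same prices are paid on almost every MDS code.

The lower bounds use codes that mix files. They do not apply to the separately encoded storage of \cite{robust}, which can be much cheaper (Table~\ref{tab:num}).

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|c|}\hline
Unresponsive nodes $i$ & 0 & 1 & 2 & 3\\\hline\hline
Separate encoding \cite{robust} & 3.5 & 4.3 & 6 & 11\\\hline
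Any linear code, adaptive & 10.8 & 10.8 & 10.9 & 11\\\hline
Any linear code, non-adaptive & 10.8 & 43.3 & 240 & 2420\\\hline
\end{tabular}
\caption{Price of privacy for $n=14$, $k=10$, $t=1$.}
\label{tab:num}
\end{table}

\section{System Model and Main Results}

Throughout, $k\ge2$, $t\ge1$, $\nu=n-k-t\ge0$ and $n_i=n-i$. Let $F=GF(q)$, and let $F'=GF(q^r)$, where $r$ is the least integer with $q^r\ge2^n$. Entropies are in $q$-ary units, and $[n]=\{1,\dots,n\}$.

\noindent{\em DSS:}
The database $X=(X_1,\dots,X_m)$ consists of independent uniform files in $F^L$. In a \emph{linear DSS}, node $j\in[n]$ stores a publicly known $F$-linear function $W_j$ of $X$ and of an optional independent uniform key, and any $k$ nodes determine $X$. The DSS is \emph{MDS} if there is no key and each node stores $mL/k$ symbols. It is \emph{systematic} if each file appears uncoded on one of the $n$ nodes. On a systematic DSS without failures, non-private retrieval has cost $1$.

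\noindent{\em PIR:}
To retrieve $X_f$, the user draws discrete queries $Q_1,\dots,Q_n$ independently of the stored data. We write $Q$ for the queries together with the user's private randomness. Node $j$ returns a function $A_j$ of $(Q_j,W_j)$. The scheme is \emph{linear} if $A_j$ is $F$-linear in $W_j$ for each value of $Q_j$. All schemes must be perfectly private: for every set $T$ of $t$ nodes, the distribution of $Q_T=(Q_j)_{j\in T}$ does not depend on $f$.

\begin{definition}
A \emph{non-adaptive $i$-robust} scheme with error $\delta$ recovers $X_f$ from $Q$ and $(A_j)_{j\notin U}$ with probability at least $1-\delta$, for every $f$ and every set $U$ of $i$ nodes. Its $cPoP$ is the expected length of $(A_j)_{j\notin U}$ divided by $L$, for the worst $f$ and $U$. A non-adaptive scheme is \emph{universal} if for each $i\le\nu$ it is $i$-robust when the responses are cut to a length that depends only on $i$.
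\end{definition}

Responses may have variable length if they are prefix-free given the query. Node $j$ then sends on average at least
\[
d_j=H(A_j\mid Q_j)
\]
symbols. By privacy, $d_j$ does not depend on $f$.

An \emph{adaptive} scheme has any number of layers. As in \cite{robust}, its queries may depend on which nodes have responded, but not on the contents of the responses. It must be private and correct for each fixed set $U$ of at most $\nu$ nodes that never respond. For such a $U$, merging the layers gives a non-adaptive $0$-robust scheme on the other nodes, whose $cPoP$ is the price paid for $U$.

For $0\le i\le\nu$ define
\[
P_i=\frac{n_i\binom{n-t-1}{k-1}}{\binom{n_i-t}{k}},\qquad \Pad_i=\frac{k\,n_i}{n_i-t},
\]
and let $\gamma_k=\exp(-2/(k-1))$. Let $\alpha$ be the least common multiple of the numbers $\binom{n_i-t}{k}$, $0\le i\le\nu$.

\begin{theorem}\label{th:scheme}
Let $r\alpha$ divide $L$. Every linear DSS admits a universal non-adaptive linear scheme with zero error and $cPoP=P_i$ for all $i\le\nu$. It also admits a two-layer adaptive linear scheme with zero error and $cPoP=\Pad_i$ for all $i\le\nu$, apart from a one-symbol probe of each node.
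\end{theorem}

\begin{theorem}\label{th:mds}
For every $\epsilon>0$ there are $\delta>0$ and $m_0$ such that the following holds for all $m\ge m_0$ divisible by $k$ and all $L$ divisible by $r$. There is a systematic MDS DSS on which, for all $i\le\nu$ and all schemes with error at most $\delta$:
\begin{enumerate}
\item[(a)] an adaptive scheme has $cPoP\ge(1-\epsilon)\Pad_i$ for every set of $i$ unresponsive nodes;
\item[(b)] a non-adaptive $i$-robust scheme has $cPoP\ge(1-\epsilon)P_i$ if it is linear or if $i\in\{0,\nu\}$;
\item[(c)] every non-adaptive $i$-robust scheme has $cPoP\ge(1-\epsilon)\gamma_kP_i$.
\end{enumerate}
\end{theorem}

Since $m_0$ does not depend on $L$, long files do not help. The next theorem removes the factor $\gamma_k$ for the full class of systems in Theorem~\ref{th:scheme}.

\begin{theorem}\label{th:key}
For every $\epsilon>0$ there are $\delta>0$ and $m_0$ such that for all $m\ge m_0$ and all $L$ there is a linear DSS, with keys, on which every non-adaptive $i$-robust scheme with error at most $\delta$ has $cPoP\ge(1-\epsilon)P_i$, for all $i\le\nu$.
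\end{theorem}

For linear schemes, the worst case is also the typical one.

\begin{theorem}\label{th:typ}
Let $q>\binom nk+1$ and $\epsilon>0$, and choose the encoding matrices of an MDS DSS uniformly at random. With probability tending to $1$ as $m\to\infty$ with $k\mid mL$, the bounds (a) and (b) of Theorem~\ref{th:mds} hold for all zero-error linear schemes whose response lengths are fixed (for each $U$, in the adaptive case).
\end{theorem}

\section{Robust PIR Scheme Description}\label{sec:scheme}

As in \cite{zhangge}, every $k$ nodes share one query. The nodes convert their contents locally into additive shares, as in share conversion and homomorphic secret sharing \cite{cdi,fikw}. They then compress these shares in an exterior power, a structure also used in regenerating codes \cite{duursma}.

Let $N=n-t$. Take Vandermonde vectors $a_1,\dots,a_n\in F'^N$, so that any $N$ of them are independent, and let $\Lambda=\bigwedge^kF'^N$. For a set $K$ of $k$ nodes, let $a_K\in\Lambda$ be the wedge product of the $a_j$, $j\in K$, in increasing order. Put
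\[
V_j=a_j\wedge{\textstyle\bigwedge^{k-1}}F'^N,\qquad V_U=\sum_{j\in U}V_j .
\]
Note that $a_K\in V_j$ whenever $j\in K$. Because the DSS is linear, for each $K$ there are $F$-linear maps $\psi_{j,K}$ with
\begin{equation}\label{eq:rec}
\sum_{j\in K}\psi_{j,K}(W_j)=X .
\end{equation}

View each file as a vector in $F'^{L'}$ with $L'=L/r$, and let $D_i=L'/\binom{N-i}{k}$. Fix public $F'$-linear maps $\Phi_1,\dots,\Phi_{D_\nu}:F'^{L'}\to\Lambda$ such that, for every set $U$ of $i\le\nu$ nodes,
\begin{equation}\label{eq:phi}
x\mapsto\big(\Phi_b(x)\bmod V_U\big)_{b\le D_i}\quad\text{is a bijection.}
\end{equation}
They exist by Property~\ref{pr:phi} below.

{\bf A. Queries.} Independently for each $b\le D_\nu$, the user chooses $F$-linear maps $u_{b,K}:F^{mL}\to F'$, one for each $K$, uniformly subject to the identity
\begin{equation}\label{eq:query}
\sum_Ku_{b,K}(X)\,a_K=\Phi_b(X_f)\quad\text{for all }X .
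\end{equation}
Node $j$ receives the maps $u_{b,K}$ with $j\in K$.

{\bf B. Responses.} For $b=1,2,\dots$ in turn, node $j$ sends
\[
A_{j,b}=\sum_{K\ni j}u_{b,K}\big(\psi_{j,K}(W_j)\big)\,a_K\in V_j ,
\]
written in a basis of $V_j$. If $i$ nodes are unresponsive, the user needs only the first $D_i$ sub-responses of the others.

{\bf C. Adaptive version.} Layer 1 asks each node for one fixed symbol. The $n_i$ nodes that answer form a linear DSS of their own. Layer 2 runs the scheme above on these nodes, with $n_i$ in place of $n$ and only the subqueries needed for zero failures.

Example~\ref{ex:intro} is one subquery of this scheme, written over $GF(2)$ with $a_4=a_1+a_2+a_3$.

\section{Proof of Theorem~\ref{th:scheme}}

\begin{property}\label{pr:basis}
For every set $\cN$ of $N$ nodes, the $a_K$ with $K\subseteq\cN$ form a basis of $\Lambda$. Moreover $\dim V_j=\binom{N-1}{k-1}$, and $\dim\Lambda/V_U=\binom{N-i}{k}$ if $|U|=i\le\nu$.
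\end{property}
\begin{IEEEproof}
The $a_j$, $j\in\cN$, form a basis of $F'^N$, which gives the first claim. For $j\in\cN$, the space $V_j$ is spanned by the basis vectors $a_K$ with $j\in K$. Choose $\cN$ to contain $j$, or $U$, and count.
\end{IEEEproof}

\begin{property}\label{pr:phi}
Maps satisfying \eqref{eq:phi} exist.
\end{property}
\begin{IEEEproof}
By Property~\ref{pr:basis}, the map in \eqref{eq:phi} is an $L'\times L'$ matrix. Its determinant is a nonzero polynomial in the entries of the $\Phi_b$, because each $\Phi_b\bmod V_U$ can be any linear map. It has degree at most $1$ in each entry, because an entry affects only one column. The product of these determinants over all $U$ has degree less than $2^n\le|F'|$ in each variable, so it is nonzero at some point.
\end{IEEEproof}

\noindent{\em Decodability:}
By \eqref{eq:rec} and \eqref{eq:query}, $\sum_{j=1}^nA_{j,b}=\Phi_b(X_f)$. The terms with $j\in U$ lie in $V_U$, so the responsive nodes reveal $\Phi_b(X_f)\bmod V_U$. By \eqref{eq:phi}, the first $D_i$ of these values determine $X_f$.

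\noindent{\em Privacy:}
A set $T$ of $t$ nodes sees the maps $u_{b,K}$ with $K\cap T\ne\varnothing$. By Property~\ref{pr:basis} with $\cN=[n]\setminus T$, every choice of these maps extends to exactly one solution of \eqref{eq:query}. They are therefore jointly uniform, whatever $f$ is.

\noindent{\em Cost:}
The user downloads $n_iD_i\binom{N-1}{k-1}$ symbols of $F'$ to obtain $L'$ of them, so $cPoP=P_i$. Layer 2 of the adaptive version costs $n_i\binom{n_i-t-1}{k-1}/\binom{n_i-t}{k}=\Pad_i$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:mds}}

The idea is to run the same queries on many databases. The requested file differs among them by independent amounts, but each node holds only a few different contents. A few responses must then carry all of the differences, however they are computed.

\subsection{The target inequality}

Consider a non-adaptive $i$-robust scheme. For a set $T$ of $t$ nodes, let $\cN$ be the set of the other nodes of the scheme, and put
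\[
N=|\cN|,\quad \sigma=N-i,\quad \rho=k\binom Nk\Big/\binom\sigma k,\quad d_T=\sum_{j\in T}d_j .
\]
The user can decode from $T\cup S$ for every $\sigma$-subset $S$ of $\cN$. Below, $\eta>0$ is small and the constants in $O(\cdot)$ depend only on $n$. We will show that for every $T$,
\begin{equation}\label{eq:target}
\sum_{j\in\cN}d_j+O(\eta)\,d_T\ge(1-O(\eta))\,\gamma\rho L,
\end{equation}
where $\gamma=1$ or $\gamma=\gamma_k$, according to the case.

This suffices. Averaging \eqref{eq:target} over $T$ shows that the mean $\bar d$ of the $d_j$ is at least $(1-O(\eta))\gamma\rho L/N$. Some $n_i$ nodes send at least $n_i\bar d$ symbols, and $n_i\rho/N=P_i$. Hence $cPoP\ge(1-O(\eta))\gamma P_i$.

\subsection{Patterns}

Fix a set $T$ of $t$ nodes, a disjoint set $\cN$ of $N$ nodes, and $\sigma$ with $k\le\sigma\le N$.

\begin{definition}
A \emph{pattern} consists of a finite set $\cE$, a $\sigma$-subset $S_e\subseteq\cN$ for each $e\in\cE$, and vectors $w_{e,j}\in F^h$ for $j\in S_e$, where $h$ is arbitrary. For every $k$-subset $K\subseteq\cN$, the vectors $(w_{e,j})_{j\in K}\in F^{kh}$, taken over all $e$ with $K\subseteq S_e$, must be linearly independent. The \emph{width} is the largest number of distinct vectors $w_{e,j}$ at one node $j$. The \emph{linear width} is the largest dimension of their span at one node.
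\end{definition}

\begin{example}
Let $\sigma=N$ and $\cE=\{0,\dots,k-1\}\times[J]$. Regard polynomials in $z$ of bounded degree as vectors, and set $w_{(a,p),j}=z^{p+aj}$. The Vandermonde matrix $(z^{aj})_{a<k,\,j\in K}$ is nonsingular over $F(z)$, so this is a pattern. It has $kJ$ elements and width at most $J+nk$. It is the generator matrix of a shift-and-add code, as in \cite{zigzag}.
\end{example}

\begin{lemma}\label{lem:pattern}
For every $\eta>0$ there is a pattern with $|\cE|\ge(1-\eta)\gamma\rho M$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\gamma=1$ and $M$ is the linear width;
\item[(ii)] $\gamma=1$, $M$ is the width, and $\sigma\in\{k,N\}$;
\item[(iii)] $\gamma=\gamma_k$ and $M$ is the width.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Each $K$ lies in $c=\binom{N-k}{\sigma-k}$ of the $\sigma$-subsets, and $\rho=k\binom N\sigma/c$. In each case we start with $b$ elements $e$ for every $\sigma$-subset. Thus $|\cE|=b\binom N\sigma$, and $bc$ elements satisfy $K\subseteq S_e$.

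(i) Let $h=\lceil(bc+N)/k\rceil$ and choose the $w_{e,j}\in F^h$ independently and uniformly. Independence fails for a given $K$ with probability less than $q^{bc-kh}\le2^{-N}$, so some choice works for all $K$. The linear width is at most $h$, and $|\cE|/h\to\rho$ as $b\to\infty$.

For (ii) and (iii), we first reduce the problem to finding matchings. Give each $e$ a label $v_{e,j}\in[M_0]$ at each node $j\in S_e$. Call the labelling \emph{matchable} if, for every $K$, the elements $e$ with $K\subseteq S_e$ can be assigned distinct pairs $(j,v_{e,j})$ with $j\in K$.

Given a matchable labelling, choose distinct powers of two $s_{e,j}$. On $\cE\times[J]$ define $S_{(e,p)}=S_e$ and
\[
w_{(e,p),j}=z^{p+s_{e,j}}\,\mathbf 1_{v_{e,j}}\in F[z]^{M_0},
\]
where $\mathbf 1_v$ is a unit vector. For a given $K$, consider the matrix whose row $e$, for $K\subseteq S_e$, has the entry $z^{s_{e,j}}$ in column $(j,v_{e,j})$ for each $j\in K$, and zeros elsewhere. Its minor on the assigned columns is a nonempty signed sum of monomials with distinct exponents, so it is nonzero. The rows are thus independent over $F[z]$, and their multiples by $z,\dots,z^J$ are independent over $F$. We obtain a pattern with $J|\cE|$ elements and width at most $M_0(J+\max s_{e,j})$. As $J\to\infty$, the ratio of these two numbers tends to $|\cE|/M_0$.

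(ii) Here $c=1$. Take $M_0=1$ and $b=k$, so that $|\cE|=\rho$. The $k$ elements with $K\subseteq S_e$ are assigned to the $k$ nodes of $K$.

(iii) We use the union bound from the analysis of cuckoo hashing \cite{cuckoo}. Fix $0<\beta<\gamma_k$, let $V=kM_0$ and $b=\lfloor\beta V/c\rfloor$, and choose the labels independently and uniformly. Fix $K$ and a set of $p$ of its $V$ pairs. By the AM--GM inequality, an element has all its $k$ pairs in this set with probability at most $(p/V)^k$. So, for $1\le p\le bc$, the probability that some $p$ elements have at most $p$ pairs in total is at most
\begin{align*}
\binom Vp\binom{bc}p\Big(\frac pV\Big)^{kp}
&\le\Big(\exp(2)\,\beta\,(p/V)^{k-2}\Big)^p\\
&\le(\beta/\gamma_k)^{(k-1)p}.
\end{align*}
This series is geometric. Hence there are a constant $p_0$, independent of $M_0$, and a labelling in which the event occurs for no $K$ and no $p\ge p_0$. By the defect form of Hall's theorem, for each $K$ all but at most $p_0$ elements can be assigned distinct pairs. Deleting at most $2^Np_0$ elements leaves a matchable labelling, and $|\cE|/M_0\to\beta\rho$ as $M_0\to\infty$. Finally, take $\beta$ close to $\gamma_k$.
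\end{IEEEproof}

\subsection{From a pattern to an MDS code}

Let $\delta'=\delta+H(\delta,1-\delta)$. By Fano's inequality, a file that is decoded with error at most $\delta$ has conditional entropy at most $\delta'L$.

\begin{lemma}\label{lem:code}
For every pattern there is an integer $\ell$ such that, for all $g\ge1$ and all $L$ divisible by $r$, there is a systematic MDS DSS with $k\ell|\cE|g$ files and the following property. Every scheme that decodes from each set $T\cup S_e$ with error at most $\delta$ satisfies
\begin{equation}\label{eq:code}
\frac{M}{|\cE|}\sum_{j\in\cN}d_j+\frac{d_T}{g}\ge(1-\delta')L,
\end{equation}
where $M$ is the width, or the linear width if the scheme is linear. This remains true if the nodes also store further files under a separate MDS code.
\end{lemma}
\begin{IEEEproof}
\emph{The code.} Let $\ell=h+|\cE|$. For each $e$ define $c_e\in(F^\ell)^n$ by letting its block at node $j$ be
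\[
(w_{e,j},\mathbf 0)\ \text{ if }j\in S_e,\qquad(\mathbf 0,\mathbf 1_e)\ \text{ if }j\notin S_e .
\]
The restrictions of the $c_e$ to any set $K$ of $k$ nodes are independent. Indeed, in a vanishing combination, each $e$ with $K\not\subseteq S_e$ has coefficient zero, as one sees at a node of $K\setminus S_e$. The other coefficients vanish by the definition of a pattern.

This independence persists over $F'$. As long as we have fewer than $k\ell$ vectors, we can add one and keep all the restrictions independent. The new vector has only to avoid $\binom nk<|F'|$ proper subspaces. We end with a code $\mathcal C\subseteq(F'^\ell)^n$ of dimension $k\ell$ that contains every $c_e$ and is determined by any $k$ nodes.

\emph{The files.} Let $\Sigma=(F^L)^{\cE\times[g]}$, viewed as a vector space over $F'$. An element $y\in\Sigma$ consists of blocks $y[e,f]\in F^L$. The DSS stores a word of $\mathcal C\otimes_{F'}\Sigma$, that is, a codeword with symbols in $\Sigma$.

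Fix a node $\tau\in T$. On its last $|\cE|$ coordinates, $c_e$ equals $\mathbf 1_e$. These coordinates are therefore independent on $\mathcal C$, and they extend to an information set of $k\ell$ coordinates. Let $Y_e$, $e\in\cE$, be the symbols stored in them, and define
\[
X_f=\sum_{e\in\cE}Y_e[e,f],\qquad f\in[g].
\]
Fix $e_0\in\cE$ and let node $\tau$ store $X_f$ in place of $Y_{e_0}[e_0,f]$. This is an invertible linear change within one node. The files are $X_1,\dots,X_g$ and all the remaining blocks of the information symbols. The DSS is systematic and MDS.

\emph{The databases.} Let $y\in\Sigma$ be uniform and independent of $(Q,X)$. Let $X^e$ be the database obtained by adding $c_e\otimes y$ to the codeword of $X$, leaving any further files unchanged. Each $X^e$ is uniform and independent of $Q$, and
\begin{equation}\label{eq:shift}
X^e_f=X_f+y[e,f],\qquad f\in[g].
\end{equation}
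Let $A_j^e$ be the response of node $j$ to $Q_j$ on $X^e$, so that $H(A_j^e\mid Q_j)=d_j$. Put
\[
\mathbf A=(A^e_j)_{e\in\cE,\,j\in S_e},\qquad \mathbf B=(A^e_j)_{e\in\cE,\,j\in T},
\]
and $y_f=(y[e,f])_{e\in\cE}$.

\emph{Few responses.} If $w_{e,j}=w_{e',j}$, then node $j$ has the same content in $X^e$ and $X^{e'}$, so $A_j^e=A_j^{e'}$. For a linear scheme more is true: $A_j^e-A_j$ is linear in $w_{e,j}$, where the response $A_j$ on $X$ is known given $(Q,X)$. In both cases, given $(Q,X)$, at most $M$ of the responses of node $j$ in $\mathbf A$ determine the rest. Hence
\begin{equation}\label{eq:few}
H(\mathbf A\mid Q,X)\le M\sum_{j\in\cN}d_j .
\end{equation}

\emph{Privacy.} The distribution of $(Q_T,X,y,\mathbf B)$ does not depend on the requested index. Since $y_1,\dots,y_g$ are independent given $(Q_T,X)$,
\[
\sum_{f=1}^gI(y_f;\mathbf B\mid Q_T,X)\le H(\mathbf B\mid Q_T)\le|\cE|\,d_T .
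\]
Choose $f$ with the smallest term and let the user request $X_f$. Since $\mathbf B$ is a function of $(Q_T,X,y)$ and $Q$ is independent of $(X,y)$, conditioning on all of $Q$ does not change this term. Thus
\begin{equation}\label{eq:before}
H(y_f\mid Q,X,\mathbf B)\ge|\cE|\,(L-d_T/g).
\end{equation}

\emph{Decodability.} For each $e$, the pair $(\mathbf A,\mathbf B)$ contains the responses of $T\cup S_e$ on $X^e$. By \eqref{eq:shift} and Fano's inequality,
\begin{equation}\label{eq:after}
H(y_f\mid Q,X,\mathbf B,\mathbf A)\le|\cE|\,\delta'L .
\end{equation}
The left sides of \eqref{eq:before} and \eqref{eq:after} differ by at most $H(\mathbf A\mid Q,X)$. Together with \eqref{eq:few}, this gives \eqref{eq:code}.
\end{IEEEproof}

\subsection{Optimality}

Let $g=\lceil1/\eta\rceil$ and choose $\delta$ so that $\delta'\le\eta$. For every choice of $T$, $\cN$ and $\sigma$, and every applicable case of Lemma~\ref{lem:pattern}, take the DSS of Lemma~\ref{lem:code}. Store all of them side by side. This gives a systematic MDS DSS whose number of files $m_0$ is divisible by $k$ and does not depend on $L$. Any larger multiple of $k$ is reached by adding groups of $k$ files under a systematic $(n,k)$ Reed--Solomon code over $F'$.

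On this DSS, \eqref{eq:code} and Lemma~\ref{lem:pattern} give \eqref{eq:target}. Part (b) follows from cases (i) and (ii), since $i=0$ means $\sigma=N$ and $i=\nu$ means $\sigma=k$. Part (c) follows from case (iii).

For part (a), fix the unresponsive set $U$ and merge the layers. The result is a $0$-robust scheme on $n_i$ nodes. For each $T$ disjoint from $U$, case (ii) applies with $\cN=[n]\setminus(T\cup U)$ and $\sigma=N=n_i-t$. Then $\rho=k$, and averaging \eqref{eq:target} over these $T$ gives $cPoP\ge(1-O(\eta))kn_i/(n_i-t)$. Taking $\eta$ small completes the proof. \hfill$\blacksquare$

\section{Proofs of Theorems~\ref{th:key} and \ref{th:typ}}

In both proofs $g=\lceil1/\eta\rceil$, and it suffices to establish \eqref{eq:target} with $\gamma=1$.

\subsection{Storage with keys}

Reserve a group $Y^T$ of $g$ files for each set $T$ of $t$ nodes, and replicate any remaining files. The nodes of $T$ store $Y^T$. For each $k$-subset $K$ of $\cN=[n]\setminus T$, the nodes $j\in K$ store fresh uniform shares $R_{j,K}$ subject to $\sum_{j\in K}R_{j,K}=Y^T$, as in \cite{benaloh}. Any $k$ nodes either meet $T$ or form such a set $K$, so this is a linear DSS.

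Fix $T$ and write $Y=Y^T$. Condition all entropies on $Q$ and on all files and keys outside this group. Then $A_T$ is a function of $Y$. The privacy step of Lemma~\ref{lem:code} gives a file $X_f$ in the group such that $I(X_f;A_T)\le d_T/g$ when $X_f$ is requested. For this request and every $\sigma$-subset $S\subseteq\cN$,
\begin{equation}\label{eq:keylow}
I(Y;A_S)\ge I(X_f;A_S\mid A_T)\ge(1-\delta')L-d_T/g .
\end{equation}

Order the sets $K$. Let $R_K$ denote the shares of $K$, let $R_{<K}$ denote those of the earlier sets, and let $R_{j,<K}$ be the part of $R_{<K}$ held by node $j$. For $j\in K$ put
\[
\theta_{j,K}=I(A_j;R_{j,K}\mid R_{j,<K}),\qquad\mu_K=\min_{j\in K}\theta_{j,K}.
\]
The chain rule gives $\sum_{K\ni j}\theta_{j,K}=H(A_j)\le d_j$, and so $k\sum_K\mu_K\le\sum_{j\in\cN}d_j$. Since $k\ge2$, the shares of node $j$ from $K$ onwards are independent of $(Y,R_{<K})$. Therefore
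\[
\theta_{j,K}=I(A_j;R_{j,K}\mid Y,R_{<K}).
\]

Let $K'=K\cap S$, with one node attaining $\mu_K$ removed if $K\subseteq S$. As $|K'|<k$, the shares $R_{j,K}$, $j\in K'$, are independent given $(Y,R_{<K})$. Hence
\[
I(A_S;R_K\mid Y,R_{<K})\ge\sum_{j\in K'}\theta_{j,K}.
\]
Summing over $K$ gives
\[
H(A_S\mid Y)\ge\sum_{j\in S}H(A_j)-\sum_{K\subseteq S}\mu_K ,
\]
and so $I(Y;A_S)\le\sum_{K\subseteq S}\mu_K$. The average of this bound over $S$ is
\[
\frac{\binom\sigma k}{\binom Nk}\sum_K\mu_K\le\frac1\rho\sum_{j\in\cN}d_j .
\]
With \eqref{eq:keylow} and $\delta'\le\eta$, this proves \eqref{eq:target} and Theorem~\ref{th:key}. \hfill$\blacksquare$

\subsection{Random MDS codes}

Let $\ell=mL/k$ and $W_j=G_jX$, with independent uniform matrices $G_j\in F^{\ell\times k\ell}$. The code is MDS with probability at least $1-\binom nk/(q-1)>0$. It is therefore enough to prove the claim without conditioning on this event.

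Call $v=(v_1,\dots,v_n)\in(F^\ell)^n$ a \emph{relation} if $\sum_j\langle v_j,W_j\rangle$ depends only on $X_1,\dots,X_g$. For a subspace $R\subseteq(F^\ell)^n$, let $b(R)$ be the sum of the dimensions of its $n$ projections. We use a count of the kind used for random subspace designs \cite{gx}.

A fixed $R$ of dimension $p$ consists of relations with probability $q^{-p(k\ell-gL)}$. At most $q^{np}q^{(k-\eta)p\ell}q^{kp^2}$ such spaces have $b(R)\le(k-\eta)p$: choose the dimensions of the projections, then the projections, then a basis of $R$. Let $p^*=2^ngL$. The sum
\[
\sum_{1\le p\le p^*}q^{-p(\eta\ell-n-kp-gL)}
\]
tends to $0$ as $m\to\infty$. So, with probability tending to $1$, every space $R$ of relations with $\dim R\le p^*$ satisfies
\begin{equation}\label{eq:exp}
b(R)\ge(k-\eta)\dim R .
\end{equation}

Now take a zero-error linear $i$-robust scheme, and let $d_j$ denote the length of the response of node $j$. Fix $T$ and a value of $Q_T$ of positive probability. By privacy, it can be completed to a query for each $f\in[g]$. For each such $f$ and each $\sigma$-subset $S\subseteq\cN$, decoding gives $L$ relations supported on $T\cup S$, in which $v_j$ lies in the row space of the query matrix of node $j$. Let $R$ be the span of all these relations. Then $\dim R\le p^*$ and
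\begin{equation}\label{eq:bR}
b(R)\le g\sum_{j\in\cN}d_j+d_T .
\end{equation}

For $S\subseteq\cN$, let $R_S$ be the subspace of $R$ supported on $T\cup S$, and let $p_s$ be the least value of $\dim R_S$ over sets of size $s$. We have $p_\sigma\ge gL$, because the decoded symbols are independent. The projection of $R_S$ on $j\in S$ has dimension $\dim R_S-\dim R_{S\setminus\{j\}}$, and its projections on $T$ have total dimension at most $d_T$. Applying \eqref{eq:exp} to $R_S$ gives
\[
(s-k+\eta)\,p_s\ge s\,p_{s-1}-d_T,\qquad\sigma<s\le N .
\]
Since $\prod_{s=\sigma+1}^Ns/(s-k)=\rho/k$, it follows that
\[
\dim R=p_N\ge(1-O(\eta))\,gL\rho/k-O(d_T).
\]
Combining this with \eqref{eq:exp} and \eqref{eq:bR} and dividing by $g$ proves \eqref{eq:target}. For an adaptive scheme, apply the same argument to the responsive nodes with $\sigma=N$. This proves Theorem~\ref{th:typ}. \hfill$\blacksquare$

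\section{Conclusion}

We determined the many-file price of robust PIR on the worst linear DSS, with colluding nodes, both with and without adaptivity. The adaptive price barely changes as nodes fail, while the non-adaptive price grows by a ratio of binomial coefficients. On general linear storage, the second layer of \cite{robust} therefore cannot be removed without loss.

We did not prove that MDS codes force the full price $P_i$ on nonlinear non-adaptive schemes when $0<i<\nu$, where the factor $\gamma_k$ remains. Our bounds also do not cover queries that depend on the contents of earlier responses. Finally, the scheme uploads $\binom{n-1}{k-1}$ linear maps per node and subquery, and it would be useful to know how far this can be reduced.

\end{document}
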